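# A short proof of the global convergence of the OFR conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yousif, Saleh and Almaymuni proved that their OFR conjugate gradient method, with parameter $\mu>1$, satisfies $\liminf_{k\to\infty}\|g_k\|=0$ under the Wolfe or strong Wolfe line search, provided that the level set is bounded and the gradient is Lipschitz continuous. In this paper, we give a short, self-contained proof of this theorem for every continuously differentiable objective that is bounded below. It uses neither the Zoutendijk condition nor a recurrence for the norms of the directions. If the gradients stayed away from zero, the first Wolfe condition would force the iterates to converge, while the second would prevent their gradients from converging. When the gradient is Lipschitz continuous on the level set, the same inequalities give an $O(\varepsilon^{-2})$ bound on the number of iterations.

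**Keywords:** conjugate gradient methods; sufficient descent property; Wolfe line search; global convergence

**Mathematics Subject Classification:** 65K05, 90C30

## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a common choice for large problems of the form

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1.1}$$

where $f\colon\mathbb{R}^n\to\mathbb{R}$ is continuously differentiable. Write $g=\nabla f$ and $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A CG method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{1.2}$$

Fix $0<\delta<\sigma<1$. The Wolfe line search [1,2] accepts a step length $\alpha_k>0$ if

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{1.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.4}$$

The strong Wolfe line search requires (1.3) and

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{1.5}$$

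When $g_k^Td_k<0$, condition (1.5) implies (1.4), so the two searches can be treated together.

The first nonlinear CG method, due to Fletcher and Reeves [3], takes $\beta_k=\|g_k\|^2/\|g_{k-1}\|^2$. Zoutendijk [4] proved its convergence under exact line search. In 1985, Al-Baali [5] extended this to the strong Wolfe line search with $\sigma<1/2$. In 1999, Dai and Yuan [6] changed the denominator and obtained convergence under the Wolfe line search. Later coefficients, such as those of Hager and Zhang [7] and of Wei, Li and Qi [8], were designed to give descent independently of the line search.

In 2025, Yousif, Saleh and Almaymuni [9] introduced the OFR method, which also has this property. Their main result [9, Theorem 3.3] is that $\liminf_{k\to\infty}\|g_k\|=0$ under either line search, if the level set

$$L_0=\{x\in\mathbb{R}^n: f(x)\le f(x_0)\}$$

is bounded and $g$ is Lipschitz continuous near it. Theirs is the only proof of this result that we know in the literature. It rests on the Zoutendijk condition and on an expansion of $\|d_k\|^2$.

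Wolfe steps have also been analyzed without a Lipschitz constant. The classical treatment assumes a uniformly continuous gradient [10, Section 2.5]. Li, Ni and Zhang [11] consider non-Lipschitz gradients for a modified Polak-Ribière-Polyak method whose directions satisfy a uniform angle condition. Closest to our setting is Mannel [12, Theorem 4.11]. For a continuously differentiable objective that is bounded below, he proves that all cluster points of a modified L-BFGS method are stationary, and he notes that the result extends to other descent methods.

The tools used below are classical. Bounding $\|d_k\|$ by the triangle inequality occurs, for example, in [7,11]. Deducing convergence of the iterates from a decrease in $f$ proportional to the distance moved is familiar from trust-region theory [13], and a related argument is used by Absil, Mahony and Andrews [14]. Our contribution is to show that these tools suffice for the OFR method. They give a proof that (1) takes a few lines, (2) relies on no outside convergence result, and (3) requires only that the continuously differentiable function $f$ be bounded below.

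Section 2 recalls the method, and Section 3 contains the proofs. In Section 4, we compare the argument with the earlier one and apply the result to the network training problem of [9]. Section 5 concludes the paper.

## 2. The method and algorithm

The OFR coefficient of [9] is

$$\beta_k=\frac{\|g_k\|^2}{\mu|g_k^Td_{k-1}|+\|g_{k-1}\|\|d_{k-1}\|},\qquad \mu>1. \tag{2.1}$$

Put $v_k=d_k+g_k$, so that $v_0=0$ and $v_k=\beta_kd_{k-1}$ for $k\ge1$. Since $\beta_k\ge0$, clearing the denominator in (2.1) gives

$$\mu|g_k^Tv_k|+\|g_{k-1}\|\|v_k\|=\|g_k\|^2,\qquad k\ge1. \tag{2.2}$$

Each term on the left is therefore at most $\|g_k\|^2$. These two bounds, which correspond to inequalities (2.2) and (2.3) of [9], are all that we need from the coefficient.

**Algorithm 2.1: The OFR method.**

1. Choose $x_0\in\mathbb{R}^n$, $\mu>1$ and $\varepsilon\ge0$. Set $k=0$.
2. If $\|g_k\|\le\varepsilon$, stop.
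3. Form $d_k$ from (1.2) and (2.1).
4. Find $\alpha_k>0$ satisfying (1.3) and either (1.4) or (1.5).
5. Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

Step 4 can be carried out whenever $g_k^Td_k<0$ and $f$ is bounded below [15, Lemma 3.1]. The proofs below apply to every choice of acceptable steps.

## 3. The convergence analysis

We begin with the sufficient descent property. It is Theorem 3.1 of [9], and we repeat its proof for completeness.

**Theorem 3.1.** Let $C=1-1/\mu$. For any choice of step lengths, the directions of Algorithm 2.1 are well defined and satisfy

$$-g_k^Td_k\ge C\|g_k\|^2>0. \tag{3.1}$$

*Proof.* A direction is formed only when $g_k\ne0$, and the case $k=0$ is immediate. If (3.1) holds at $k-1$, then $g_{k-1}$ and $d_{k-1}$ are nonzero, so the denominator in (2.1) is positive. By (2.2),

$$-g_k^Td_k=\|g_k\|^2-g_k^Tv_k\ge(1-1/\mu)\|g_k\|^2. \qquad ❐$$

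For global convergence, we need one assumption.

**Assumption 3.1.** The function $f$ is continuously differentiable and bounded below on $\mathbb{R}^n$.

The hypotheses of [9] imply this assumption. There, too, $f$ is continuously differentiable, and the closed set $L_0$ is bounded, so $f$ attains its minimum. The next theorem thus contains [9, Theorem 3.3].

**Theorem 3.2.** Let Assumption 3.1 hold, and run Algorithm 2.1 with $\varepsilon=0$ under the Wolfe or strong Wolfe line search. Then either it stops at a stationary point, or

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose that neither alternative holds. Then there is $\gamma>0$ such that $\|g_k\|\ge\gamma$ for all $k\geq 0$. By (2.2) and $v_0=0$, we have $\gamma\|v_k\|\le\|g_k\|^2$, and so

$$\gamma\|d_k\|\le\gamma\|g_k\|+\gamma\|v_k\|\le2\|g_k\|^2.$$

With $c=C\gamma/2$, inequality (3.1) now gives $-g_k^Td_k\ge c\|d_k\|$. Inserting this into (1.3) and (1.4), we obtain

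$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k\ge\delta c\,\|x_{k+1}-x_k\|, \tag{3.2}$$

$$\|g_{k+1}-g_k\|\ge\frac{(g_{k+1}-g_k)^Td_k}{\|d_k\|}\ge(1-\sigma)\frac{-g_k^Td_k}{\|d_k\|}\ge(1-\sigma)c. \tag{3.3}$$

Since $f$ is bounded below, summing (3.2) shows that $\sum_k\|x_{k+1}-x_k\|<\infty$. Hence $\{x_k\}$ converges. By the continuity of $g$, so does $\{g_k\}$, which contradicts (3.3). ❐

This completes the proof of the main result. It follows that the algorithm terminates for every $\varepsilon>0$. If a Lipschitz constant is available, the same inequalities say how soon.

**Corollary 3.3.** Let Assumption 3.1 hold, and suppose that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in L_0$, where $L>0$. For $\varepsilon>0$, the number of steps taken by Algorithm 2.1 is at most

$$\frac{4L\,(f(x_0)-\inf f)}{\delta(1-\sigma)C^2\varepsilon^2}.$$

*Proof.* If the step from $x_k$ is taken, then $\|g_j\|>\varepsilon$ for all $j\le k$. The derivation of (3.2) and (3.3) at index $k$ uses no other lower bounds on the gradients, so both hold with $c=C\varepsilon/2$. The iterates lie in $L_0$ by (3.2). Therefore,

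$$f(x_k)-f(x_{k+1})\ge\frac{\delta c}{L}\|g_{k+1}-g_k\|\ge\frac{\delta(1-\sigma)C^2\varepsilon^2}{4L}.$$

The total decrease is at most $f(x_0)-\inf f$, and the bound follows. ❐

**Remark 3.4.** Condition (1.4) is printed in [9, (1.6)] with an absolute value on its left side. We have read this as a misprint for the standard Wolfe condition, because the printed inequality holds for every step along a descent direction, and the theorem would then be false. Indeed, take $f(x)=x^2/2$ on $\mathbb{R}$ and $\delta\le1/2$. By (3.1), $d_k<0$ whenever $x_k>0$, so positive step lengths can be chosen to give $x_k=(1+2^{-k})/2$. These steps satisfy (1.3), but $g_k\to1/2$.

## 4. Comparison and application

### 4.1. Comparison with the earlier proof

Both proofs start from sufficient descent. The proof in [9] then takes four further steps:

1. It quotes the Zoutendijk condition $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$ and deduces $\sum_k\|g_k\|^4/\|d_k\|^2<\infty$.
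2. It proves the reverse descent estimate $g_k^Td_k\ge-(1+1/\mu)\|g_k\|^2$.
3. It expands $\|d_k\|^2$ and uses this estimate to bound $\|d_k\|^2/\|g_k\|^4$.
4. It shows that the second series in Step 1 would diverge if the gradients stayed away from zero.

In Theorem 3.2, one triangle inequality replaces Steps 2 and 3. That change alone would still leave the Zoutendijk condition to be proved. Its usual proof [15, Theorem 3.2] derives a lower bound for $\alpha_k$ from (1.4) and the Lipschitz constant, substitutes it into (1.3), and sums the result. We avoid this as well, because the two Wolfe conditions can be kept apart: one makes $\{x_k\}$ converge, and the other keeps $\{g_k\}$ from converging. The proof also needs no compactness, uniform continuity or extraction of subsequences.

### 4.2. Two-layer neural network models

In [9, Section 4.2], the method is used to minimize

$$E(w,w^*)=\sum_{l=1}^{2}\Big(\sum_{j=1}^{m}w^*_{jl}\,h_j(w)-y_l\Big)^2,$$

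where $y_1,y_2$ are the targets and $h_j(w)$ is the output of the $j$th sigmoid hidden unit. For fixed $w$, this function depends on the $2m$ weights $w^*_{jl}$ only through two linear forms. If $m\ge2$, it is therefore constant along some line through each point. Every nonempty level set is then unbounded, and the convergence theorem of [9] does not apply.

However, $E$ is smooth and nonnegative, so it satisfies Assumption 3.1. By Theorem 3.2, the OFR method under either line search reaches $\|\nabla E\|\le\varepsilon$ in finitely many steps, for all initial weights and every $\varepsilon>0$.

## 5. Conclusions

We gave a direct proof that the OFR method with $\mu>1$, under the Wolfe or strong Wolfe line search, either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$. The objective need only be continuously differentiable and bounded below. As in [9], the conclusion concerns the lower limit, and we do not assert that the whole sequence of gradients tends to zero.
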